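# Cost Scaling with Many Origins: Polynomial Phases for Well-Conditioned Traffic Assignment on Planar Corridors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost scaling solves single-commodity flow problems with polynomial work per phase. For traffic assignment methods that move one origin at a time, the known linear rates depend on error-bound constants with no polynomial estimate. This paper proves polynomial bounds, for any number of origins, on two classes of planar networks with origins on the outer face and destinations anywhere. The first consists of acyclic networks in which every node has a route to the outer face. The second consists of corridors, in which no node is cut off from a common exit by its own upstream network, and which may have two-way cross streets. The bounds also hold on every network with two origins.

In these networks, a flow that is ε-optimal for each origin separately becomes an exact equilibrium after one common change of the link costs by at most Γε, where Γ is polynomial in the network size. If the cost slopes lie in $[\mu,M]$ with $\mu>0$, each phase of a cost scaling algorithm therefore takes a number of flow operations polynomial in the network size and $M/\mu$. Conversely, on any acyclic network, Γ yields a worst-case lower bound for every descent method that moves one origin at a time. We show that Γ can be exponential with three boundary origins once interior dead ends are allowed.

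**Key words:** traffic assignment, cost scaling, ε-optimality, planar network, error bound

## 1. Introduction

The user equilibrium (UE) traffic assignment problem (TAP) is a convex multi-commodity flow problem (Beckmann et al., 1956). Its leading algorithms treat one origin at a time (Nguyen, 1974; Bar-Gera, 2002, 2010; Dial, 2006; Nie, 2010). Zheng and Peeta (2014) introduced cost scaling into this family. Their ε-optimal bush algorithm (ε-BA) shifts flow on paired alternative segments (PAS) until every origin is ε-optimal, and then halves the tolerance. They observed that all phases take similar effort, and argued that the choice of cycles is central to performance. This raises two questions. When is the effort per phase polynomially bounded? How much can a good choice of cycles achieve?

For one origin, polynomial algorithms based on cycle cancelling or scaling are known for constant link costs (Goldberg and Tarjan, 1989, 1990) and for convex objectives (Karzanov and McCormick, 1997; Végh, 2016). For several origins, general convex programming applies, and Cui et al. (2026) give a strongly polynomial algorithm for affine costs. These general methods work on all commodities at once.

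Less is known about flow shifting with several origins. Ouorou and Mahey (2000) proved convergence of multi-commodity min-mean cycle cancelling. Linear rates for projection and descent methods follow from polyhedral error bounds (Bertsekas and Gafni, 1982; Luo and Tseng, 1993), but they contain constants of the kind introduced by Hoffman (1952). We know of no earlier polynomial bound on these constants for the networks studied here.

The difficulty is that ε-optimality certifies each origin with its own perturbation of the link costs, whereas an equilibrium needs one cost vector for all origins. We call the worst ratio between the common and the separate errors the *coupling constant* Γ. Our results are as follows.

(i) Γ is polynomial, for any number of origins and any trip table, on planar corridors and on planar acyclic networks with boundary origins and no interior dead end. It is also polynomial on every network with two origins (Theorem 1, the main result).

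(ii) If the cost slopes have bounded ratio, a cost scaling algorithm needs polynomially many flow operations per phase on these networks, and the error in the link flows is at most a polynomial multiple of $\varepsilon/\mu$ (Theorem 2 and Lemma 5). The phase bound extends to BPR functions, with a ratio that depends on the equilibrium and, in cyclic networks, for small tolerances.

(iii) On any acyclic network with unit slopes, Γ determines up to polynomial factors the worst-case number of steps needed by the best method that moves one origin at a time without overshooting (Corollary 1 and Theorem 3).

(iv) None of the conditions defining the planar acyclic class can be dropped (Theorem 4 and Corollary 2).

The proof of (i) starts from the exchange argument for crossing shortest paths that is familiar from planar algorithms (Klein, 2005; Fakcharoenphol and Rao, 2006). Closely related planar classes appear in multiflow feasibility theory (Okamura and Seymour, 1981; Nagamochi and Ibaraki, 1990). The new step is to repair all approximate ties simultaneously, by reducing the repair to independent monotone corrections, one for each pair of neighboring origins.

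Section 2 gives the definitions. Section 3 describes the algorithm and states the upper bounds, which are proved in Sections 4 and 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

Let $G=(N,A)$ be a directed network without loops, with $n$ nodes, $m$ links, $k$ origins and a fixed trip table. Every trip has a route, but $G$ need not be strongly connected. Paths are directed and may have length zero. Cycles are directed only when so stated.

Let $R(v)$ be the set of origins with a path to $v$, and let $A_p=\{(u,v)\in A: p\in R(u)\}$. For a node function $\varphi$ and a link $e=(u,v)$, write $\nabla\varphi(e)=\varphi(v)-\varphi(u)$. Such *potential differences* are orthogonal to all circulations.

A feasible flow $\mathbf x=(x^p)$ gives each origin $p$ a nonnegative vector $x^p$, supported on $A_p$, that satisfies flow conservation for the trips of $p$. Its link flow is $x=\sum_p x^p$. Origin $p$ is *active* on $e$ if $x^p_e>0$. The cost functions $c_e(\cdot)$ are nonnegative, continuous and nondecreasing. A UE flow $\mathbf x^*$ minimizes

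$$Z(x)=\sum_{e\in A}\int_0^{x_e}c_e(y)\,dy ,$$

and we call $Z(x)-Z(x^*)$ the *gap* of $\mathbf x$. Except in Section 5.3, we assume that

$$\mu(y-y')\le c_e(y)-c_e(y')\le M(y-y')\qquad (y\ge y'\ge0,\ e\in A)\tag{1}$$

with $\mu>0$, and write $\kappa=M/\mu$.

### 2.2 Origin-based ε-optimality

Given a cost vector $c\ge0$, let $d_p(v)$ be the shortest distance from $p$ to $v$. The reduced costs are

$$r^p_e=c_e-\nabla d_p(e)\ge0\qquad(e\in A_p).$$

Along a path from $p$, they sum to the excess of its cost over the shortest distance. Around a directed cycle, they sum to its cost.

**Definition 1. (ε-optimal flow).** Let $\varepsilon(\mathbf x,c)=\max\{r^p_e: x^p_e>0\}$ and $\varepsilon(\mathbf x)=\varepsilon(\mathbf x,c(x))$. The flow is ε-optimal if $\varepsilon(\mathbf x)\le\varepsilon$.

This is the usual condition (Tardos, 1985; Zheng and Peeta, 2014), imposed on all of $A_p$ with shortest distances as node labels.

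**Definition 2. (coupling constant).** Let

$$\delta(\mathbf x,c)=\min\{\|\tau-c\|_\infty:\ \tau\cdot x\le\tau\cdot y\text{ for every feasible }\mathbf y\}.$$

The coupling constant Γ is the least nonnegative number such that $\delta(\mathbf x,c)\le\Gamma\,\varepsilon(\mathbf x,c)$ for all feasible $\mathbf x$ and all $c\ge0$.

Thus δ is the size of the smallest tolls and subsidies that make $\mathbf x$ an exact equilibrium. The constant Γ depends only on the network and the trip table. It is finite by the bound of Hoffman (1952), since there are finitely many patterns of active origins.

**Proposition 1.** *Let $t\in\mathbb R^A$. Suppose that for each origin $p$ there is a vector $\rho^p$ on $A_p$ such that (i) $r^p+\rho^p\ge0$, with equality where $p$ is active, and (ii) $t-\rho^p$ is a potential difference on $A_p$. Then $\delta(\mathbf x,c)\le\|t\|_\infty$.*

**Proof.** On $A_p$, the vectors $c+t$ and $r^p+\rho^p$ differ by a potential difference. For feasible $\mathbf y$, the vector $y^p-x^p$ is a circulation. Hence $(c+t)\cdot(y^p-x^p)=(r^p+\rho^p)\cdot y^p\ge0$. Now sum over $p$. □

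### 2.3 Planar network classes

Suppose $G$ is drawn without crossings and all origins lie on the outer face. Enclose the drawing in a disk, and join each origin to the boundary circle by a curve through the outer face, called its *stub*. The stubs are chosen disjoint. Let $H_v$ be the drawing of the subnetwork induced by the nodes with a path to $v$, together with the stubs of $R(v)$.

**Definition 3. (corridor).** Such a network is a corridor if the stubs and a point $z$ of the circle can be chosen so that every node $v$ is joined to $z$ by a curve in the disk that meets $H_v$ only at $v$.

For example, take a rectangular grid with eastbound main roads and two-way cross streets, and place origins on its west, north and south sides. Every subnetwork is a corridor, since the curve can leave $v$ due east.

**Definition 4. (open one-way network).** A network is an open one-way network if it is drawn without crossings, it is acyclic, its origins lie on the outer face, and every node has a path to a node of the outer face.

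Here entrances and exits may alternate in any way around the boundary. Neither definition restricts the destinations or the trip table.

## 3. Cost scaling algorithm and main results

### 3.1 The algorithm

The algorithm uses the phases of ε-BA. It selects segments through a link of large reduced cost, as in Bar-Gera (2010) and Xie and Xie (2016). Reduced costs always refer to the current flow.

**Step 0:** Take any feasible $\mathbf x$. Stop if $\varepsilon(\mathbf x)$ meets the target tolerance. Otherwise set $\lambda:=\varepsilon(\mathbf x)/2$.

**Step 1:** While some origin $p$ is active on a link $e$ with $r^p_e>\lambda$, choose any such pair and *drain* it.

**Step 2:** Stop if λ meets the target. Otherwise set $\lambda:=\lambda/2$ and go to Step 1.

To drain $(p,e)$, where $e=(u,v)$, put

$$\sigma=\min\Big\{x^p_e,\ \frac{\lambda}{2nM}\Big\}$$

and take a shortest path $Q$ from $p$ to $v$. Decompose $x^p$ into at most $m+n$ simple paths from $p$ and directed cycles. From the members that contain $e$, select a total of σ units. Delete the selected cycle flow, and move the selected path flow between $p$ and $v$ onto $Q$.

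A drain thus consists of at most $m+n$ *flow operations*. Each is a shift between two segments with common ends or the removal of flow from a directed cycle. One execution of Step 1 is a *phase*.

### 3.2 Main results

**Theorem 1.** *For every trip table:*

*(a) $\Gamma\le4n$ on any network with at most two origins;*

*(b) $\Gamma\le2kn$ on any corridor;*

*(c) $\Gamma\le2kmn$ on any open one-way network;*

*(d) $\Gamma\le2mn^3$ if reversing all links and trips gives an open one-way network.*

In case (d) the destinations lie on the outer face and the origins are arbitrary.

**Theorem 2.** *Under (1), on any network, every phase ends after at most $(km+1)(16\kappa nm\Gamma^2+1)$ drains. Hence, on the networks of Theorem 1, an initial flow $\mathbf x_0$ is turned into an ε-optimal flow, for $0<\varepsilon<\varepsilon(\mathbf x_0)$, with at most*

$$\kappa\cdot\mathrm{poly}(n,m)\cdot\lceil\log_2(\varepsilon(\mathbf x_0)/\varepsilon)\rceil$$

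*flow operations.*

## 4. Bounding the coupling constant

Throughout this section, fix a feasible $\mathbf x$ and a vector $c\ge0$, and write $\varepsilon=\varepsilon(\mathbf x,c)$.

### 4.1 Crossing lists

Let $e=(u,v)$, let $a,p\in R(u)$ and let $b\in R(v)$. We say that $b$ is *caught between* $a$ and $p$ at $e$ if, for all paths $P_a$ from $a$ to $u$ and $P_p$ from $p$ to $u$, every path from $b$ to $v$ shares a node with $P_a\cup P_p$.

**Lemma 1.** *If $b$ is caught between $a$ and $p$ at $e$, then $b\in R(u)$ and $r^b_e\le\max\{r^a_e,r^p_e\}$.*

**Proof.** Choose all three paths shortest. By symmetry, assume that the path from $b$ meets $P_a$, at a node $w$. Then $b$ reaches $u$ through $w$, and the triangle inequality gives

$$d_b(u)-d_b(v)\le \operatorname{dist}(w,u)-\operatorname{dist}(w,v)\le d_a(u)-d_a(v).$$

Adding $c_e$ gives $r^b_e\le r^a_e$. □

A *crossing list* $L_e$ for $e=(u,v)$ is an ordering of $R(u)$ in which each origin is caught between any earlier origin and any later one. A *consecutive pair* $(a,b)$ of a list has $b$ immediately after $a$. A *block* is a contiguous sublist. The next lemma repairs the reduced costs of all origins in a compatible way.

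**Lemma 2.** *Suppose every link has a crossing list. Then there are vectors $\rho^p$ that satisfy condition (i) of Proposition 1 and $|\rho^p_e|\le kn\varepsilon$, and node functions $\theta^{ab}$ with values in $[0,(n-1)\varepsilon]$, such that*

$$\rho^a_e-\rho^b_e=\nabla\theta^{ab}(e)\qquad\text{whenever }(a,b)\text{ is consecutive in }L_e.\tag{2}$$

**Proof.** Fix an ordered pair $(a,b)$, and let $\psi=d_b-d_a$ on the nodes that both origins reach. Then $\nabla\psi(e)=r^a_e-r^b_e$. We seek a nearby function $\tilde\psi$ that satisfies, on every link $e$ whose list has $(a,b)$ as a consecutive pair,

$$\nabla\tilde\psi(e)\ge0\quad\text{if }b\text{ or a later origin of }L_e\text{ is active on }e,\tag{3a}$$

$$\nabla\tilde\psi(e)\le0\quad\text{if }a\text{ or an earlier origin of }L_e\text{ is active on }e.\tag{3b}$$

The function ψ violates each requirement by at most ε. In case (3a), let $p$ be the active origin. Then $r^b_e\le\max\{r^a_e,r^p_e\}\le r^a_e+\varepsilon$, by Lemma 1 if $p\ne b$ and trivially otherwise. Case (3b) is symmetric.

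Each requirement has the form $\tilde\psi(w')\le\tilde\psi(w)$. Represent it by an auxiliary arc from $w'$ to $w$. Define $\tilde\psi(w)$ as the maximum of ψ over all nodes with an auxiliary path to $w$, including $w$ itself. Then (3) holds. Since ψ falls by at most ε along an auxiliary arc, $\theta^{ab}=\tilde\psi-\psi$ takes values in $[0,(n-1)\varepsilon]$. Denote the corrected function by $\tilde\psi^{ab}$.

Now fix a link $e$ with a nonempty list. Define numbers $\tilde r^p_e$ along $L_e$ by

$$\tilde r^a_e-\tilde r^b_e=\nabla\tilde\psi^{ab}(e)\qquad\text{for consecutive }(a,b).$$

This determines them up to a common constant. Choose the constant so that their minimum is $0$ if some origin is active on $e$, and is $\min_p r^p_e$ otherwise. By (3), the sequence is nonincreasing up to any active origin and nondecreasing after it. Every active origin therefore attains the minimum $0$. So $\rho^p_e=\tilde r^p_e-r^p_e$ satisfies condition (i) and Eq. (2).

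By (2), any two of the numbers $\rho^p_e$ on link $e$ differ by at most $(k-1)(n-1)\varepsilon$. Also $\min_p\tilde r^p_e-\min_p r^p_e\in[-\varepsilon,0]$, so $\min_p\rho^p_e\le0$ and $\max_p\rho^p_e\ge-\varepsilon$. Hence $|\rho^p_e|\le((k-1)(n-1)+1)\varepsilon\le kn\varepsilon$. □

Planarity supplies the crossing lists.

**Lemma 3.** *In the setting of Section 2.3, let $e=(u,v)$, and let $z$ be a point of the circle that is not the end of an origin's stub. Suppose a curve in the disk joins $v$ to $z$ and meets $H_u$ at most at $v$. Order the origins by reading their stubs clockwise from $z$. Then $R(u)$ is a crossing list for $e$ and a block of $R(v)$.*

**Proof.** Let $a,p\in R(u)$, and let $b\in R(v)$ lie between them. Paths from $a$ and $p$ to $u$, together with their stubs, form a curve in $H_u$ with both ends on the circle. The stub of $b$, a path from $b$ to $v$, and the given curve from $v$ to $z$ form a second curve. The four ends alternate on the circle, so the two curves intersect.

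The stub of $b$ can meet the first curve only at $b$, and the given curve can meet it only at $v$. Thus the path from $b$ to $v$ meets one of the other two paths. As the drawing has no crossings, they share a node. So $b$ is caught between $a$ and $p$, and $b\in R(u)$ by Lemma 1. □

### 4.2 Two origins and corridors

**Proof of Theorem 1(a) and (b).** In a corridor, number the origins clockwise from $z$. For a link $(u,v)$ we have $H_u\subseteq H_v$, so by Lemma 3, $R(u)$ is a crossing list and a block of $R(v)$. With at most two origins, both statements hold trivially in any network.

Apply Lemma 2. For $p\in R(v)$, let $\Theta_p(v)$ be the sum of $\theta^{ab}(v)$ over the consecutive pairs $(a,b)$ of $R(v)$ with $b\le p$. Then $0\le\Theta_p(v)\le kn\varepsilon$.

Let $e=(u,v)$. A consecutive pair $(a,b)$ of $R(u)$ is also consecutive in $R(v)$. Hence

$$\nabla\Theta_b(e)-\nabla\Theta_a(e)=\nabla\theta^{ab}(e)=\rho^a_e-\rho^b_e .$$

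It follows that $t_e=\rho^p_e+\nabla\Theta_p(e)$ is the same for all $p\in R(u)$. Put $t_e=0$ if $R(u)$ is empty. Proposition 1 gives $\delta(\mathbf x,c)\le\|t\|_\infty\le2kn\varepsilon$. □

### 4.3 Open one-way networks

With several exits, different links can require different orderings of the origins. We therefore assemble the common perturbation face by face.

**Proof of Theorem 1(c).** Delete the nodes that no origin reaches, and put $t_e=0$ on their links. The network remains an open one-way network. Every component now contains an origin and so touches the outer face. Consequently the boundary of each bounded face is a single closed walk.

*The lists.* Join every node of the outer face to the circle by an additional *exit stub*, so that no two stubs meet except at a common node. Let $E(v)$ be the set of ends of the exit stubs at the nodes reachable from $v$. This set is nonempty by Definition 4.

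Let $e=(u,v)$. By acyclicity, every path from $v$, continued along an exit stub, avoids $H_u$. The stubs of $R(u)$ divide the circle into gaps. Since $H_u$ is connected, a curve in the disk that avoids $H_u$ cannot join two different gaps. All points of $E(v)$ therefore lie in one gap. Let $L_e$ be $R(u)$ read clockwise from that gap. By Lemma 3, $L_e$ is a crossing list, and it is a block of $R(v)$ read from any point of $E(v)$. Apply Lemma 2 to these lists.

*Agreement around a face.* For a link vector $g$ and a bounded face $F$, let $g(\partial F)$ be the signed sum of $g$ along the clockwise boundary walk. Suppose all links of this walk belong to $A_p\cap A_q$, where $p\neq q$. We claim that

$$\rho^p(\partial F)=\rho^q(\partial F).\tag{4}$$

For a link $e$ of the walk, let $S_e$ be the block of $L_e$ whose two ends are $p$ and $q$. Consider successive links $e,f$ of the walk, meeting at a node $w$.

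- If both enter $w$, then $L_e$ and $L_f$ are blocks of $R(w)$ read from the same point of $E(w)$.
- If one enters and the other leaves, say $e$ enters and $f=(w,w')$, take a point of $E(w')\subseteq E(w)$. Reading $R(w)$ from it gives $L_f$, so $L_e$ is a block of $L_f$.
- If both leave $w$, their heads are joined by a curve that runs along half of $e$, through $F$, and along half of $f$. This curve avoids $H_w$. Both links therefore determine the same gap, and $L_e=L_f$.

In every case $S_e=S_f$. So a single list $S$ serves the whole walk. Summing (2) over the consecutive pairs of $S$ shows that $\rho^p-\rho^q$ is a potential difference along the walk. This proves (4).

*The common perturbation.* Put $\beta_F=\rho^p(\partial F)$ if the boundary of $F$ lies in some $A_p$, and $\beta_F=0$ otherwise. By (4) this is well defined. The boundary walks have total length at most $2m$, so $\sum_F|\beta_F|\le2kmn\varepsilon$.

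The equations $t(\partial F)=\beta_F$, one for each bounded face, are flow conservation equations in the connected dual graph, with the outer face absorbing the balance. Solving them on a spanning tree of the dual gives a vector $t$ with $\|t\|_\infty\le\sum_F|\beta_F|$.

Finally, let $W$ be a simple cycle in $A_p$. A node inside $W$ is reached from some origin on the outer face. The connecting path meets $W$, so the node is also reached from $p$. Hence every face inside $W$ has its boundary in $A_p$. Summing over these faces shows that $t-\rho^p$ has signed sum zero around $W$. Thus $t-\rho^p$ is a potential difference on $A_p$, and Proposition 1 gives $\delta(\mathbf x,c)\le2kmn\varepsilon$. □

Part (d) follows from part (c), the bound $k\le n$, and the next lemma.

**Lemma 4.** *Let $G$ be acyclic, and let $\Gamma'$ be the coupling constant after all links and trips are reversed. Then $\Gamma\le n\Gamma'$.*

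**Proof.** Decompose $\mathbf x$ into routes. Each route exceeds the shortest distance by at most $n\varepsilon$. Reverse the routes and group them by their new origins. The resulting flow has the same link flows, and its reduced costs are at most $n\varepsilon$ wherever an origin is active. The two problems have the same feasible link flows, so $\delta(\mathbf x,c)\le\Gamma' n\varepsilon$. □

### 4.4 Networks with a few irregular links

The bounds survive a limited number of violations. Fix any network and any numbering of its origins. Call a link $(u,v)$ *regular* if $b$ is caught between $a$ and $p$ whenever $a<b<p$, $a,p\in R(u)$ and $b\in R(v)$. For example, if destination nodes without outgoing links are attached to a corridor in any manner, only their connectors can be irregular.

**Proposition 2.** *If at most $h$ links are irregular, then $\Gamma\le3k^2n(2k)^{(k-1)h}$.*

**Proof.** We use the following case of the sensitivity theorem of Cook et al. (1986). Suppose an integer matrix $D$ has $\nu$ columns, and all its subdeterminants have absolute value at most $\Delta$, where $\Delta\ge1$. If $Dy\le\varepsilon\mathbf 1$, then $Dy'\le0$ for some $y'$ with $\|y'-y\|_\infty\le\nu\Delta\varepsilon$.

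We construct node functions $\varphi_p$. At node $v$, set $\varphi_p(v)=d_p(v)$ for the first origin $p$ of $R(v)$. Take as variables the differences $\tilde\psi^{ab}(v)=\varphi_b(v)-\varphi_a(v)$ over the consecutive pairs of $R(v)$. There are at most $kn$ variables.

On regular links impose (3). On an irregular link $e=(u,v)$ impose $\nabla\varphi_a(e)\le\nabla\varphi_p(e)$ for all $a\in R(u)$ and all active $p$. These inequalities are homogeneous in the variables, and the choice $\varphi_p=d_p$ violates each by at most ε.

A row from (3) has one entry $1$ and one entry $-1$, so these rows form a totally unimodular matrix. The rows of one irregular link have rank at most $k-1$, and each has at most $2k$ nonzero entries, all equal to $\pm1$. A nonsingular square submatrix thus contains at most $(k-1)h$ rows from irregular links. Expanding along them shows that we may take $\Delta=(2k)^{(k-1)h}$.

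Hence there is an exact solution with $|\varphi_p-d_p|\le\eta:=k^2n\Delta\varepsilon$. On each link $e=(u,v)$, every active origin maximizes $\nabla\varphi_p(e)$ over $p\in R(u)$. Let $\tau_e$ be this maximum if some origin is active. Otherwise let $\tau_e$ be the largest of $c_e$ and the numbers $\nabla\varphi_p(e)$. Then $\tau-\nabla\varphi_p\ge0$ on $A_p$, with equality where $p$ is active. As in Proposition 1, $\delta(\mathbf x,c)\le\|\tau-c\|_\infty\le2\eta+\varepsilon\le3\eta$. □

## 5. Complexity of cost scaling

### 5.1 Flow operations per phase

**Lemma 5.** *Under (1), an ε-optimal flow satisfies*

$$\|x-x^*\|_2\le\frac{\sqrt m\,\Gamma\varepsilon}{\mu},\qquad Z(x)-Z(x^*)\le\frac{m\Gamma^2\varepsilon^2}{\mu}.$$

**Proof.** Put $\xi=x-x^*$. By Definition 2, some τ with $\|\tau-c(x)\|_\infty\le\Gamma\varepsilon$ has $\tau\cdot\xi\le0$. Convexity and the optimality of $x^*$ then give

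$$0\le c(x^*)\cdot\xi\le Z(x)-Z(x^*)\le c(x)\cdot\xi\le\Gamma\varepsilon\|\xi\|_1.\tag{5}$$

Therefore $\mu\|\xi\|_2^2\le(c(x)-c(x^*))\cdot\xi\le\Gamma\varepsilon\sqrt m\,\|\xi\|_2$. This is the first bound. Substituting it into (5) gives the second. □

A single drain may move very little flow, but this cannot happen many times in succession.

**Lemma 6.** *Every drain decreases $Z$. Any $km+1$ successive drains in a phase decrease it by at least $\lambda^2/(4nM)$.*

**Proof.** Let $\bar\sigma=\lambda/(2nM)$, and let $w$ be the change in link flow caused by a drain of σ units. Each selected segment or cycle contains $e$, so its reduced costs sum to more than λ. Hence $c(x)\cdot w\le-\lambda\sigma$. Also $\|w\|_\infty\le\sigma$ and $\|w\|_1\le2n\sigma$. The decrease in $Z$ is therefore at least

$$\lambda\sigma-\tfrac M2\|w\|_2^2\ \ge\ \lambda\sigma-nM\sigma^2\ \ge\ \lambda\sigma/2.$$

It remains to show that $km+1$ successive drains move at least $\bar\sigma$ units in total. Suppose they move less. Then each of them has $\sigma=x^p_e$. Since $e$ is not on $Q$, the drain leaves $p$ inactive on $e$. Moreover, each link cost varies by less than $\lambda/(2n)$ over the whole sequence, so each reduced cost varies by less than λ.

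A drained pair $(p,e)$ thus keeps a positive reduced cost throughout the sequence. It never lies on a shortest path from $p$, and so never regains flow. No pair is drained twice, which is impossible because there are at most $km$ pairs. □

**Proof of Theorem 2.** A phase starts with $\varepsilon(\mathbf x)\le2\lambda$. By Lemma 5 the gap is then at most $4m\Gamma^2\lambda^2/\mu$. By Lemma 6, the phase contains at most $16\kappa nm\Gamma^2$ disjoint groups of $km+1$ successive drains. The second statement follows from Theorem 1. □

After each such group, one may insert any procedure that keeps the flow feasible and does not increase $Z$. The bound on the number of drains is unchanged.

### 5.2 Equilibrating the origins in turn

The same constant controls the classical decomposition method. A *sweep* minimizes $Z$ over each $x^p$ in turn, with the other origins fixed.

**Corollary 1.** *Under (1), every sweep multiplies the gap by at most $1-1/(1+8\kappa kn^2m\Gamma^2)$.*

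**Proof.** Let $x_0,\dots,x_k$ be the successive link flows, and let $U=Z(x_0)-Z(x_k)$. Optimality of step $j$ gives $c(x_j)\cdot(x_{j-1}-x_j)\ge0$. Since the costs are nondecreasing and $M$-Lipschitz, it follows that

$$Z(x_{j-1})-Z(x_j)\ge\|c(x_{j-1})-c(x_j)\|_2^2/(2M).$$

By the Cauchy–Schwarz inequality, each link cost varies by at most $\sqrt{2kMU}$ during the sweep. Just after its own step, an origin has zero reduced cost wherever it is active. The final flow is therefore ε-optimal with $\varepsilon=2n\sqrt{2kMU}$. By Lemma 5, the final gap is at most $8\kappa kn^2m\Gamma^2U$. Since $U$ is the initial gap minus the final gap, the claim follows. □

### 5.3 BPR functions

Let $c_e(y)=c^0_e+\alpha_ey^\beta$ with $c^0_e,\alpha_e>0$ and $\beta\ge1$. Continue each function along its tangent beyond the total demand, which does not change the equilibrium. The lower bound in (1) can fail near zero flow, but a weaker property suffices.

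Let $M$ be the largest slope, and put $\mu=\min\{\alpha_e(x^*_e)^{\beta-1}:x^*_e>0\}$. Let the equilibrium link costs range from $c_{\min}$ to $\omega c_{\min}$.

**Proposition 3.** *For these functions, the bound per phase in Theorem 2 holds with $\kappa=n^2M/\mu$ if $G$ is acyclic. On any network, it holds with $\kappa=16\omega^2n^2M/\mu$ for every phase with $4\Gamma\lambda\le c_{\min}$.*

**Proof.** Lemma 6 and Eq. (5) do not use the lower bound in (1). It therefore suffices to bound the gap at the start of a phase, where we may take $\varepsilon=2\lambda$.

Let $\xi_+$ be the restriction of $\xi=x-x^*$ to the links with $x^*_e>0$. On these links, convexity of $c_e$ gives $|c_e(x_e)-c_e(x^*_e)|\ge\mu|\xi_e|$. By (5), $\mu\|\xi_+\|_2^2\le\Gamma\varepsilon\|\xi\|_1$.

Decompose the circulation ξ into simple cycles that agree with it in sign. Let $\xi'$ be the sum of those that contain a link with $x^*_e>0$, so that $\|\xi'\|_1\le n\|\xi_+\|_1$. The remainder $\xi''$ consists of directed cycles, and vanishes if $G$ is acyclic. Otherwise, (5) and $\Gamma\varepsilon\le c_{\min}/2$ give

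$$c_{\min}\big(\|\xi''\|_1-\omega\|\xi'\|_1\big)\le c(x^*)\cdot\xi\le\tfrac12c_{\min}\big(\|\xi'\|_1+\|\xi''\|_1\big),$$

so $\|\xi\|_1\le4\omega\|\xi'\|_1$.

Thus $\|\xi\|_1\le K\sqrt m\,\|\xi_+\|_2$, with $K=n$ in the first case and $K=4\omega n$ in the second. As in Lemma 5, the gap is at most $K^2m\Gamma^2\varepsilon^2/\mu$. □

## 6. Worst-case analysis

### 6.1 What the choice of cycles can achieve

A *single-origin step* replaces one $x^p$ by any other feasible flow of that origin, without increasing $Z$. A step from $x$ to $x'$ *overshoots* if $c(x')\cdot(x'-x)>0$. Equilibrating a cycle, a PAS or an entire bush never overshoots.

**Lemma 7.** *On any network, let all costs be affine with slope 1. Let $\mathbf x$ have gap $g>0$, and put $\varepsilon=\varepsilon(\mathbf x)$. Halving the gap from $\mathbf x$ takes at least $\sqrt{g/(32m\varepsilon^2)}$ single-origin steps. It takes at least $g/(8m\varepsilon^2)$ steps if none overshoots.*

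**Proof.** Suppose that steps with link flow changes $w_1,\dots,w_T$ lead to a flow $\mathbf y$ of gap at most $g/2$. Each $w_j$ is the change of a single origin. Using the reduced costs at $\mathbf x$,

$$\frac g2\le c(x)\cdot(x-y)=\sum_pr^p\cdot(x^p-y^p)\le\varepsilon\sum_p\|x^p-y^p\|_1\le\varepsilon\sqrt m\sum_j\|w_j\|_2 .$$

By strong convexity, every iterate lies within $\sqrt{2g}$ of $x^*$. Hence $\|w_j\|_2\le2\sqrt{2g}$, which gives the first bound. A step that does not overshoot decreases $Z$ by at least $\|w_j\|_2^2/2$. Then $\sum_j\|w_j\|_2\le\sqrt{2gT}$, which gives the second bound. □

**Theorem 3.** *Let $G$ be acyclic, and let $0<\gamma<\Gamma$. There are nonnegative affine costs with slope 1 and a starting flow from which halving the gap takes at least $\gamma/(8\sqrt m)$ single-origin steps. It takes at least $\gamma^2/(16m)$ steps if none overshoots.*

**Proof.** Choose $\mathbf x$ and $c$ with $\delta(\mathbf x,c)>\gamma\,\varepsilon(\mathbf x,c)$. By Proposition 1, $\varepsilon(\mathbf x,c)>0$. Let $C$ be the polyhedral cone generated by the vectors $y-x$ with $\mathbf y$ feasible, and let ξ be the Euclidean projection of $-c$ onto $C$. Then $(c+\xi)\cdot w\ge0$ for all $w\in C$, and $c\cdot\xi=-\|\xi\|_2^2$. The first property implies $\|\xi\|_2\ge\delta(\mathbf x,c)$.

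Take $\alpha>0$ such that $x+\alpha\xi$ is a feasible link flow. Let π be a multiple of a topological numbering, large enough that $\nabla\pi\ge x$. Define

$$c_e(y)=\nabla\pi(e)+\alpha c_e+y-x_e .$$

These costs are nonnegative and have slope 1. The term $\nabla\pi$ affects neither reduced costs nor differences of $Z$ between feasible flows. Hence $\varepsilon(\mathbf x)=\alpha\,\varepsilon(\mathbf x,c)$, and the gap of $\mathbf x$ is at least

$$Z(x)-Z(x+\alpha\xi)=\tfrac12\alpha^2\|\xi\|_2^2\ge\tfrac12\gamma^2\varepsilon(\mathbf x)^2.$$

Now apply Lemma 7. □

Fix an acyclic network and a trip table, and consider the worst case over unit-slope costs and starting flows. The best rule without overshooting needs at least $\Gamma^2/(16m)$ steps to halve the gap. By Corollary 1, plain sweeps need at most $k\lceil1+8kn^2m\Gamma^2\rceil$. In this worst-case sense, the choice of cycles can gain only a polynomial factor.

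### 6.2 Interior dead ends

The next construction uses the Fibonacci dissection of a rectangle into squares. The correspondence between such dissections and network equations goes back to Brooks et al. (1940). Three-commodity systems without a planarity restriction are known to encode arbitrary linear systems (De Loera and Onn, 2006). Put $f_0=f_1=1$ and $f_i=f_{i-1}+f_{i-2}$.

**Theorem 4.** *For each even $\ell\ge2$, there is a planar acyclic network with $n=3\ell+3$ nodes and three origins, all on the outer face, and a trip table for which $\Gamma\ge f_\ell/n$. Thus $\Gamma=2^{\Omega(n)}$ for this family.*

**Proof.** *The network.* Use coordinates $(X,Y)$. The *grid nodes* are $o=(0,0)$, $a_0,\dots,a_\ell$ and $b_1,\dots,b_\ell$, where

$$a_i=(f_i,0),\ \ b_i=(f_i,f_{i-1})\quad(i\text{ even}),\qquad a_i=(0,f_i),\ \ b_i=(f_{i-1},f_i)\quad(i\text{ odd}).$$

The *grid links* are $(o,a_0)$, $(o,a_1)$, $(a_0,b_1)$, and all links of the forms $(a_{i-2},a_i)$, $(a_i,b_i)$ and $(b_{i-1},b_i)$. They point east or north, and they dissect a rectangle into squares.

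For $2\le i\le\ell$, the nodes $a_{i-2}$ and $b_i$ are the southwest and northeast corners of a square face of side $f_{i-1}$. Put a node $q_i$ at its center, with *connectors* $(a_{i-2},q_i)$ and $(b_i,q_i)$.

Finally, add $s_0=(1,-1)$ with *feeders* to $o$ and to all $a_i$ with $i$ even. Add $s_1=(-1,1)$ with feeders to $o$ and to all $a_i$ with $i$ odd. The network is planar and acyclic. Its origins are $o$, $s_0$ and $s_1$, which lie on the outer face.

*The flow.* Let the origins be active on exactly the following links.

- Origin $o$: all grid links.
- Origin $s_0$: its feeders, all vertical grid links, all connectors, and $(o,a_0)$.
- Origin $s_1$: its feeders, all horizontal grid links, all connectors, and $(o,a_1)$.

Each origin reaches every grid node within its own link set. Let it send one trip to every other node that it reaches in this way, divided equally among all routes within the set. This defines a trip table and a feasible flow $\mathbf x$ with the stated active links.

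*The costs.* Give each grid link its Euclidean length. Give $(a_{i-2},q_i)$ the cost $f_{i-1}$, and give all other links the cost $0$. On grid nodes,

$$d_o=X+Y,\qquad d_{s_0}=Y,\qquad d_{s_1}=X.$$

Both connectors of each $q_i$ have zero reduced cost for $s_0$ and for $s_1$. The only active pairs with positive reduced cost are $s_0$ on $(o,a_0)$ and $s_1$ on $(o,a_1)$. Hence $\varepsilon(\mathbf x,c)=1$.

*Exact cost vectors.* Suppose $\mathbf x$ minimizes $\tau\cdot y$ over feasible flows. An origin can shift flow in both directions around any cycle of its active links. So τ is a potential difference on each of the three link sets. Let $\varphi_o,\varphi_0,\varphi_1$ be the potentials for $o,s_0,s_1$, all normalized to vanish at $o$. On grid nodes put

$$\tilde X=\varphi_o-\varphi_0,\qquad \tilde Y=\varphi_o-\varphi_1 .$$

Then $\tilde X$ is constant along the vertical links and along $(o,a_0)$. Likewise $\tilde Y$ is constant along the horizontal links and along $(o,a_1)$. Moreover, $\tilde X-\tilde Y=\varphi_1-\varphi_0$ takes the same value at $a_{i-2}$ and $b_i$, because $s_0$ and $s_1$ both use both connectors of $q_i$.

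Put $g_i=\tilde X(a_i)$ for even $i$, and $g_i=\tilde Y(a_i)$ for odd $i$. Then $g_0=g_1=0$. For even $i\ge2$, the pair $(\tilde X,\tilde Y)$ equals $(g_{i-2},0)$ at $a_{i-2}$ and $(g_i,g_{i-1})$ at $b_i$. Hence $g_i=g_{i-1}+g_{i-2}$. The same holds for odd $i$ by symmetry. All $g_i$ therefore vanish.

Consider the cycle that follows $s_0,o,a_0,a_2,\dots,a_\ell$ and returns to $s_0$ against the feeder. Its signed τ-cost is $\varphi_o(a_\ell)-\varphi_0(a_\ell)=g_\ell=0$, whereas its signed $c$-cost is $f_\ell$. It has at most $n$ links, so $\|\tau-c\|_\infty\ge f_\ell/n$. □

**Corollary 2.** *Drop any one of the four conditions in Definition 4. Then there are instances with unit slopes, and starting flows, from which halving the gap takes $2^{\Omega(n)}$ single-origin steps.*

**Proof.** The network of Theorem 4 violates only the last condition, and Theorem 3 applies to it. The other three cases are modifications of this network.

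If links may cross, join every $q_i$ to a new sink without demand outside the drawing. This restores the last condition and changes no feasible flow.

If origins may be interior, reverse all links and trips. Every node then reaches $s_0$ or $s_1$. By Lemma 4 the coupling constant is at least $f_\ell/n^2$, and Theorem 3 applies.

If directed cycles are allowed, take the instance given by Theorem 3 and add the links $(q_i,a_i)$, with slope 1 and very large free-flow costs. The drawing stays planar, and every node reaches $b_\ell$ on the outer face. The starting flow keeps its value of $\varepsilon(\mathbf x)$, and its gap does not decrease. Lemma 7 gives the bound. □

## 7. Concluding comments

This paper shows that the polynomial phase bound of cost scaling extends to arbitrarily many origins on planar corridors and open one-way networks, provided the ratio of cost slopes is polynomially bounded. In these networks the origins are ordered at every link, so their separate certificates can be merged with only polynomial loss. Interior dead ends can link the certificates in a recurrence that amplifies errors exponentially. From a suitable starting flow, no descent method that moves one origin at a time is then fast, whatever cycles it chooses.

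The results have three main limits. General two-way urban networks with interior origins fall outside the polynomial classes. The phase bound is proved for the drain rule and not for the two-tree selection rule of ε-BA. The polynomials have high degree, and we do not claim that they improve on general-purpose convex programming. It would be useful to measure δ/ε along runs on the standard test networks, and to see whether the few origins that Zheng and Peeta (2014) found difficult are those that share irregular links.
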